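# On the Optimal Rates of Iterative Learning Control with Non-Quadratic Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative learning control (ILC) improves a plan computed from an inaccurate model by rolling it out on the true system. For the linear quadratic regulator (LQR) with small modeling error $\epsilon$, Vemula et al. (2022) bound the suboptimality of both ILC and optimal control with the misspecified model (MM) by $O(\epsilon^2)$. They ask whether such fast rates are possible for other costs. We answer this for linear systems with a stabilized model, noiseless rollouts and small $\epsilon$. For strongly convex costs that need not be smooth, the worst case suboptimality after $k$ rollouts is $\Theta(\epsilon^{2-2^{-k}})$. ILC attains this rate, and in sufficiently high dimension no algorithm improves on it, even with $k$ parallel batches of rollouts. MM thus has the slow rate $\epsilon$, and the fast rate takes $\log_2\log(1/\epsilon)+O(1)$ rollouts. The same rates hold for LQR with strictly feasible convex constraints, where a variant of ILC keeps every rollout feasible. We also determine the optimal exponent for every fixed $k$ when the cost is $p$-uniformly convex and $q$-smooth. Rollouts improve the exponent exactly when $1/p+1/q>1$.

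## 1 Introduction

Iterative learning control (Arimoto et al., 1984) is often used with objectives that are not quadratic. Examples include norm costs with constraints in quadrocopter flight (Schoellig et al., 2012) and sparsity penalties in wafer stages (Oomen and Rojas, 2017). Most analyses study its limit. Abbeel et al. (2006) show that correcting a model by the offsets observed in rollouts leads to approximate local optima of smooth problems. Baumgärtner and Diehl (2020) analyze local convergence and loss of optimality for such a scheme under regularity conditions. Liao-McPherson et al. (2022) prove robust constraint satisfaction and bound the distance from the fixed point to the optimum. Agarwal et al. (2021) and Balta et al. (2022) prove regret bounds. None of these works determines the best suboptimality achievable for a given modeling error and a given number of rollouts.

The natural baseline is optimal control with the misspecified model (MM), which uses no rollouts. For LQR its suboptimality is already quadratic in the modeling error $\epsilon$ (Mania et al., 2019; Simchowitz and Foster, 2020). Accordingly, the bounds of Vemula et al. (2022) for ILC and MM differ only in constants and higher order terms. They leave fast rates for non-quadratic costs as an open question.

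Our first contribution is an upper bound for ILC after each rollout. Suppose that the model is stabilized, that $\epsilon$ is small, and that the cost is locally $p$-uniformly convex and $q$-smooth, with $1\le q\le2\le p$. We show that the suboptimality after $k$ rollouts is $O(\epsilon^{\alpha_k})$, where

$$
\alpha_k=\min\left\{\frac{p}{p-1},\; q\sum_{i=0}^{k}\Big(\frac qp\Big)^{i}\right\}. \tag{1}
$$

For nonsmooth strongly convex costs, the exponents are $1,\frac32,\frac74,\frac{15}8,\dots$. We obtain the same sequence for strictly feasible constrained LQR, with no constraint violation during learning.

The second and main contribution is that none of these exponents can be improved. Our lower bounds apply to all randomized algorithms, even those that run $k$ batches of parallel rollouts, provided that the dimension is large enough relative to $k$ and the batch size. For nonsmooth strongly convex costs the bounds match up to constants independent of $k$. For these costs the advantage of ILC over MM appears at leading order, and each successive rollout halves the remaining gap in the exponent.

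The proofs use several known ideas. Square root sensitivity of minimizers is classical (Bonnans and Shapiro, 2000). Our hard systems encode pointer chasing (Nisan and Wigderson, 1993) with hidden random directions, as in lower bounds for parallel optimization (Nemirovski, 1994). The term $p/(p-1)$ comes from the fact that rollouts give no access to the transpose of the dynamics, an obstacle studied in linear algebra by Dereziński et al. (2026) and Halikias et al. (2026). Similar doubly logarithmic round counts arise, for statistical reasons, in batched bandits (Perchet et al., 2016).

## 2 Problem Setup

The true system is $x_{t+1}=A_tx_t+B_tu_t$ for $t=0,\dots,H-1$, with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^d$ and a known initial state $x_{\rm init}$. The matrices are unknown, and we have a model satisfying

$$
\big\|\,[\,A_t-\hat A_t\;\;\;B_t-\hat B_t\,]\,\big\|\le\epsilon\quad\text{for all }t .
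$$

All norms are Euclidean or spectral. Write a trajectory as $z=(x_0,u_0,\dots,u_{H-1},x_H)$, and define

$$
\hat Ez=\big(x_0,\ (x_{t+1}-\hat A_tx_t-\hat B_tu_t)_t\big),\qquad
\Delta z=\big(0,\ ((A_t-\hat A_t)x_t+(B_t-\hat B_t)u_t)_t\big).
$$

With $b=(x_{\rm init},0,\dots,0)$, the *true trajectories* are the solutions of $\hat Ez=b+\Delta z$, and $\|\Delta\|\le\epsilon$. The cost is a known convex function $V(z)$, and $V^\star$ is its infimum over true trajectories.

A *$(k,M)$-algorithm* knows the model, the cost and $\epsilon$, and may randomize. In each of $k$ rounds it chooses up to $M$ causal policies and observes their true trajectories. It then outputs a causal policy. Its *suboptimality* is the expected cost of that policy on the true system, minus $V^\star$.

### 2.1 Optimal Control using Misspecified Model

A *plan* for an offset $w$ is a minimizer of $V(z)$ subject to $\hat Ez=b+w$. Fix feedback gains $K_t$, possibly zero. To *track* a sequence $\tilde z$ is to apply $u_t=\tilde u_t+K_t(x_t-\tilde x_t)$ to the true system. MM tracks the plan $\hat z$ for the offset $w=0$. For a quadratic cost and the model's LQR gains, this is the MM controller of Vemula et al. (2022).

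### 2.2 Iterative Learning Control

ILC replans with the model's prediction errors from the last rollout, as in Abbeel et al. (2006).

> **Algorithm 1: ILC with a convex cost**
>
> Set $w^0=0$. For $j=0,1,2,\dots$:
> 1. Compute a plan $\bar z^j$ for the offset $w^j$.
> 2. Track $\bar z^j$ on the true system and observe the trajectory $z^j$.
> 3. Set $w^{j+1}=\hat Ez^j-b$.

After $k$ rollouts the algorithm outputs the policy that tracks $\bar z^k$, whose cost is $V(z^k)$. It is therefore a $(k,1)$-algorithm, and $k=0$ gives MM. For a quadratic cost and $K_t=0$, it is Algorithm 1 of Vemula et al. (2022) with unit step size.

### 2.3 Assumptions

One constant $\Gamma\ge1$ bounds all problem parameters. Let $\Phi w$ be the unique $z$ with $\hat Ez=w$ and $u_t=K_tx_t$ for all $t$. Thus $\hat E\Phi=I$.

**Assumption 1.** *The model is stabilized, in the sense that $\|\Phi\|\le\Gamma$.*

If $\|\hat A_t+\hat B_tK_t\|\le1-\delta$ for all $t$, then $\|\Phi\|\le(1+\max_t\|K_t\|)/\delta$ for every horizon.

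The second assumption has exponents $1\le q\le2\le p<\infty$.

**Assumption 2.** *The cost $V$ is finite and convex, and the plan $\hat z$ exists and has $\|\hat z\|\le\Gamma$. Let $\mathcal B$ be the closed unit ball around $\hat z$. For all $z\in\mathcal B$, $g\in\partial V(z)$ and $\|h\|\le1$, we have $\|g\|\le\Gamma$ and*

$$
\Gamma^{-1}\|h\|^p\;\le\;V(z+h)-V(z)-\langle g,h\rangle\;\le\;\Gamma\|h\|^q .
$$

A positive definite quadratic has $p=q=2$. Adding any convex Lipschitz function gives $p=2$, $q=1$.

For constrained LQR, we replace Assumption 2 by strict feasibility.

**Assumption 3.** *The cost is $V_0(z)=z^TWz$ with $\Gamma^{-1}I\preceq W\preceq\Gamma I$, and trajectories must lie in a closed convex set $\mathcal C$. We know a point $z^\circ$ with $\hat Ez^\circ=b$ and $\|z^\circ\|\le\Gamma$ such that $\mathcal C$ contains the ball of radius $2/\Gamma$ around $z^\circ$.*

In this case suboptimality is measured against $V^\star_{\mathcal C}$, the least value of $V_0$ over true trajectories in $\mathcal C$.

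## 3 Main Results

**Results for Iterative Learning Control.** Our first theorem (proof in Appendix B) bounds the cost after every rollout.

**Theorem 1.** *Under Assumptions 1 and 2, if $\epsilon\le1/(10\Gamma^4)$, then Algorithm 1 satisfies*

$$
V(z^k)-V^\star\le31\,\Gamma^6\,\epsilon^{\alpha_k}\qquad\text{for all }k\ge0,
$$

*with $\alpha_k$ given by (1).*

To see where the exponents come from, take $p=2$ and $q=1$. An error $e$ in the offset costs $O(e)$. Correcting it can move the plan by $\sqrt e$, and the model is wrong about that move by $\epsilon\sqrt e$. The errors therefore follow the recursion $e\mapsto\epsilon\sqrt e$, starting from $e=\epsilon$.

With constraints, we move each plan slightly toward a strictly feasible point before tracking it. The size of this step shrinks with each rollout (proof in Appendix B).

**Theorem 2.** *Under Assumptions 1 and 3, there are $\epsilon_0,C>0$ depending only on $\Gamma$ such that the following holds for $\epsilon\le\epsilon_0$. A variant of Algorithm 1 that knows $\epsilon$ and $\Gamma$ satisfies, for all $k\ge0$,*

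$$
z^k\in\mathcal C\qquad\text{and}\qquad V_0(z^k)-V^\star_{\mathcal C}\le C\,\epsilon^{2-2^{-k}} .
$$

**Results for Arbitrary Algorithms.** One explicit problem realizes the rates $\epsilon^{2-2^{-k}}$ over a whole range of $k$ and $\epsilon$. Fix integers $\ell,m\ge1$. Take $H=1$, $n=d=(\ell+1)m$, a unit vector $x_{\rm init}$, and

$$
\begin{gathered}
\hat A_0=0,\qquad \hat B_0=\operatorname{diag}\big(0\cdot I_m,\ 2^{-1}I_m,\ \dots,\ 2^{-\ell}I_m\big),\\
V=\|x_0\|^2+\|u_0\|^2+\|x_1\|+\|x_1\|^2 .
\end{gathered}\tag{2}
$$

This problem satisfies Assumptions 1 and 2 with $K_0=0$, $p=2$, $q=1$ and $\Gamma=5$. The next two theorems are proved in Appendix D.

**Theorem 3.** *Let $2^{-\ell}\le\epsilon\le1/2$, $k\ge0$, $M\ge1$ and $3k^2M\le m$. For every $(k,M)$-algorithm there is a true system within $\epsilon$ of the model (2) on which its suboptimality is at least*

$$
2^{-15}\,\epsilon^{2-2^{-k}} .
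$$

*The same bound holds for a constrained LQR problem with one extra input and one second-order cone constraint, satisfying Assumptions 1 and 3 with $\Gamma=4$. There it applies to all algorithms whose output policy is feasible with probability one, even if their rollouts are not.*

For general $p$ and $q$, the constants may depend on $k$ and the model may depend on $\epsilon$.

**Theorem 4.** *Fix $1\le q\le2\le p$ and $k\ge0$. There are $\Gamma,c,\epsilon_0>0$, depending only on $p,q,k$, with the following property. For every $0<\epsilon\le\epsilon_0$ and $M\ge1$, there is a problem with $H=1$ and $n=d=(k+1)\max\{1,3k^2M\}$ that satisfies Assumptions 1 and 2. On this problem, every $(k,M)$-algorithm has suboptimality at least $c\,\epsilon^{\alpha_k}$ for some true system within $\epsilon$ of the model.*

Both lower bounds extend to any horizon by appending steps with zero dynamics and a quadratic cost. Some growth of the dimension with $k$ is necessary, since for $H=1$ the map $u_0\mapsto x_1$ can be identified from $d+1$ rollouts.

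## 4 Interpreting the Worst Case Bounds

The table lists the optimal exponents for several classes of costs.

| Cost | $(p,q)$ | $k=0$ (MM) | $k=1$ | $k=2$ | $k\to\infty$ |
|---|---|---|---|---|---|
| Smooth, strongly convex | $(2,2)$ | $2$ | $2$ | $2$ | $2$ |
| Hölder gradient, strongly convex | $(2,3/2)$ | $3/2$ | $2$ | $2$ | $2$ |
| Nonsmooth, strongly convex | $(2,1)$ | $1$ | $3/2$ | $7/4$ | $2$ |
| Nonsmooth, cubic growth | $(3,1)$ | $1$ | $4/3$ | $13/9$ | $3/2$ |
| Smooth, quartic growth | $(4,2)$ | $4/3$ | $4/3$ | $4/3$ | $4/3$ |

**When Rollouts Improve the Rate.** We have $\alpha_1>\alpha_0$ exactly when $1/p+1/q>1$. In that case ILC with one rollout has a better worst case rate than every controller that uses none, including robust and adaptive controllers. Otherwise $\alpha_k=\alpha_0$ for all $k$. Quadratic costs lie on the boundary, which explains why Vemula et al. (2022) found the same leading order for ILC and MM.

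**When Fast Rates Are Possible.** We have $\alpha_k=2$ exactly when $p=2$ and $\sum_{i=1}^{k+1}(q/2)^i\ge1$. For strongly convex costs, zero rollouts suffice exactly when $q=2$, and one suffices exactly when $q\ge\sqrt5-1$. A fixed number suffices exactly when $q>1$.

For $q=1$ and for constrained LQR, Theorems 1 and 2 give $O(\epsilon^2)$ once $k\ge\log_2\ln(1/\epsilon)$. Conversely, by Theorem 3, a guarantee of $C\epsilon^2$ in all dimensions requires

$$
k\ge\log_2\ln(1/\epsilon)-\log_2\ln(2^{15}C).
$$

**Weakly Controlled Systems.** The model (2) has input directions of many different strengths. The hard system links directions whose gains are roughly $\epsilon^{1/2},\epsilon^{3/4},\epsilon^{7/8},\dots$. Correcting one direction disturbs the next, in a way that can be measured only after the correction is known. This is why parallel rollouts do not help.

If plans are Lipschitz in the offset, the argument for Theorem 1 gives the fast rate for $p=2$ after one rollout, with a constant that depends on the Lipschitz modulus. Our lower bounds concern guarantees that are uniform under the stated assumptions. They do not describe the limit $\epsilon\to0$ for a fixed problem.

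**Long Horizons.** The bounds depend on $H$, $n$ and $d$ only through $\Gamma$. If the cost is a positive definite quadratic plus a convex $L$-Lipschitz penalty at each step, then $\Gamma$ may grow with $H$. In that case we apply Theorem 1 to the variable $z/\sqrt{H+1}$ and the cost $V/(H+1)$. The total penalty becomes $L$-Lipschitz. For a stabilized model, the suboptimality per time step is then $O(\epsilon^{2-2^{-k}})$, with a constant and a range of $\epsilon$ that do not depend on $H$.

## 5 Discussion

For the costs considered here, fast rates require strong convexity, while smoothness determines how many rollouts they take. The simplest form of ILC achieves the optimal exponent after every rollout.

The proofs of Theorems 1 and 2 use only that $\Delta$ is $\epsilon$-Lipschitz and vanishes at zero. They therefore also cover nonlinear systems that differ from the linear model by such a term, with the global optimum as the comparator.

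Several questions remain. We assume noiseless rollouts and make no claim about large modeling errors. Our lower bounds place the error at a single time step. For a time-invariant system with a long horizon, one rollout contains many experiments on the same matrices, and better rates may be possible.

## Appendix A. General Results

Throughout the appendices we write

$$
\theta=q/p,\qquad p'=\frac p{p-1},\qquad \sigma_k=q(1+\theta+\dots+\theta^k),
$$

so that $\alpha_k=\min\{p',\sigma_k\}\le2$. In this appendix, Assumptions 1 and 2 hold and $\epsilon\le1/(10\Gamma^4)$.

Let $\bar z\in\mathcal B$ be a plan for some offset. By optimality, there is a subgradient $g\in\partial V(\bar z)$ of the form $g=\hat E^T\lambda$. Since $\hat E\Phi=I$, we have $\lambda=\Phi^Tg$, and so $\|\lambda\|\le\Gamma^2$. Define

$$
D(y)=V(y)-V(\bar z)-\langle g,y-\bar z\rangle .
$$

This function is convex and vanishes at $\bar z$. Assumption 2 therefore gives, for every $y$,

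$$
D(y)\ge\Gamma^{-1}\min\{r^p,r\},\qquad r=\|y-\bar z\|. \tag{3}
$$

The first lemma bounds how far a plan moves when the offset changes.

**Lemma 5.** *Let $\bar z\in\mathcal B$ be a plan for $w$, and suppose $s=\Gamma\|w'-w\|<\Gamma^{-2}$. Then a plan for $w'$ exists, and every such plan $\bar z'$ satisfies $\|\bar z'-\bar z\|<1$ and $\|\bar z'-\bar z\|\le\Gamma s^\theta$.*

*Proof.* On the set $\{y:\hat Ey=b+w'\}$, the term $\langle g,y-\bar z\rangle=\langle\lambda,w'-w\rangle$ is constant. The plans for $w'$ are thus the minimizers of $D$ on this set, and they exist by (3). The point $\bar z+\Phi(w'-w)$ belongs to the set, so

$$
D(\bar z')\le\Gamma s^q<\Gamma^{-1}.
$$

By (3), $\|\bar z'-\bar z\|<1$ and $\|\bar z'-\bar z\|^p\le\Gamma^2s^q$. Finally, $\Gamma^{2/p}\le\Gamma$. ∎

The second lemma shows that a true trajectory close to a plan is nearly optimal.

**Lemma 6.** *Let $\bar z\in\mathcal B$ be a plan for some offset, and let $z$ be a true trajectory with $\|z-\bar z\|\le s\le1$. Then*

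$$
V(z)-V^\star\le\Gamma s^q+\Gamma^2\epsilon s+(\Gamma^3\epsilon)^{p'} .
$$

*Proof.* Let $y$ be any true trajectory, and put $r=\|y-\bar z\|$. Since $\hat E(z-y)=\Delta z-\Delta y$,

$$
\begin{aligned}
V(z)-V(y)&=\langle\lambda,\Delta z-\Delta y\rangle+D(z)-D(y)\\
&\le\Gamma^2\epsilon s+\Gamma s^q+\big[\Gamma^2\epsilon r-\Gamma^{-1}\min\{r^p,r\}\big].
\end{aligned}
$$

As $\Gamma^3\epsilon\le1$, the bracket can be positive only when $r^{p-1}<\Gamma^3\epsilon$. It is then at most $\Gamma^2\epsilon(\Gamma^3\epsilon)^{1/(p-1)}\le(\Gamma^3\epsilon)^{p'}$. ∎

The last lemma follows the iteration. To cover Theorem 2 as well, we let step 2 of Algorithm 1 track a point $\tilde z^j$ near $\bar z^j$ that also satisfies $\hat E\tilde z^j=b+w^j$. Put

$$
\eta=5\Gamma^2\epsilon\le\frac1{2\Gamma^2},\qquad\rho_j=\eta^{1+\theta+\dots+\theta^j}.
$$

The sequence $\rho_j$ decreases, and $\rho_{j+1}=\eta\rho_j^\theta$.

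**Lemma 7.** *Suppose that $\|\tilde z^j-\bar z^j\|\le\rho_j^\theta$ for all $j\le k$. Then $\|z^j-\tilde z^j\|\le\rho_j$ for all $j\le k$. Moreover, $\bar z^j\in\mathcal B$ and $\|w^j\|\le4\Gamma\epsilon$ for all $j\le k+1$.*

*Proof.* Since $z^j$ is a true trajectory, $w^{j+1}=\Delta z^j$. The difference $z^j-\tilde z^j$ obeys the feedback law $u_t=K_tx_t$, and its image under $\hat E$ is $w^{j+1}-w^j$. Hence

$$
z^j-\tilde z^j=\Phi(w^{j+1}-w^j),\qquad\|z^j-\tilde z^j\|\le s_j:=\Gamma\|w^{j+1}-w^j\| .
$$

We prove by induction that $s_j\le\rho_j$ and $\bar z^j\in\mathcal B$. For $j=0$ we have $\bar z^0=\hat z$ and

$$
s_0\le\Gamma\epsilon\|z^0\|\le\Gamma\epsilon(\Gamma+1+s_0).
$$

Since $\Gamma\epsilon\le1/10$, this gives $s_0\le\eta=\rho_0$.

Suppose that the claim holds for some $j\le k$. Then $\|z^j\|\le\Gamma+3\le4\Gamma$, so $\|w^{j+1}\|\le4\Gamma\epsilon$. Lemma 5 applied at $\hat z$ gives $\bar z^{j+1}\in\mathcal B$. Applied at $\bar z^j$, it gives $\|\bar z^{j+1}-\bar z^j\|\le\Gamma\rho_j^\theta$. If $j+1\le k$, then

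$$
\begin{aligned}
s_{j+1}\le\Gamma\epsilon\|z^{j+1}-z^j\|
&\le\Gamma\epsilon\big(s_{j+1}+\rho_{j+1}^\theta+\Gamma\rho_j^\theta+\rho_j^\theta+\rho_j\big)\\
&\le\tfrac1{10}s_{j+1}+4\Gamma^2\epsilon\,\rho_j^\theta .
\end{aligned}
$$

Therefore $s_{j+1}\le\eta\rho_j^\theta=\rho_{j+1}$. ∎

## Appendix B. Iterative Learning Control Results

**Proof of Theorem 1.** Apply Lemma 7 with $\tilde z^j=\bar z^j$, and then Lemma 6 with $s=\rho_k$. Since $\rho_k^q=\eta^{\sigma_k}\le\eta^{\alpha_k}$ and $\alpha_k\le p'\le2$,

$$
V(z^k)-V^\star\le\Gamma\eta^{\alpha_k}+\Gamma^2\epsilon\eta+(\Gamma^3\epsilon)^{p'}\le(25\Gamma^5+5\Gamma^4+\Gamma^6)\,\epsilon^{\alpha_k}.\qquad∎
$$

**Proof of Theorem 2.** We use the penalized cost

$$
V(z)=V_0(z)+5\Gamma^4\operatorname{dist}(z,\mathcal C),
$$

for which $V^\star\le V^\star_{\mathcal C}$.

*Plans are feasible.* Let $\|w\|\le\Gamma^{-2}$ and $z^\circ_w=z^\circ+\Phi w$. Then $\hat Ez_w^\circ=b+w$, $\|z_w^\circ\|\le2\Gamma$ and $V_0(z_w^\circ)\le4\Gamma^3$. Also, $\mathcal C$ contains the ball of radius $1/\Gamma$ around $z_w^\circ$.

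Suppose that $\hat Ez=b+w$ and that $z$ is at distance $r>0$ from its projection $z_{\mathcal C}$ onto $\mathcal C$. With $\tau=\Gamma r/(1+\Gamma r)$, the point

$$
y=(1-\tau)z+\tau z_w^\circ=(1-\tau)z_{\mathcal C}+\tau\Big(z_w^\circ+\frac{z-z_{\mathcal C}}{\Gamma r}\Big)
$$

lies in $\mathcal C$ and satisfies $\hat Ey=b+w$. By convexity, $V(y)=V_0(y)\le V_0(z)+4\Gamma^4r<V(z)$. Hence every plan for $w$ lies in $\mathcal C$.

*Assumption 2 holds.* The plan $\hat z$ exists by coercivity, and $V_0(\hat z)\le V_0(z^\circ)\le\Gamma^3$ gives $\|\hat z\|\le\Gamma^2$. Subgradients on $\mathcal B$ have norm at most $9\Gamma^4$. The middle expression in Assumption 2 lies between $\Gamma^{-1}\|h\|^2$ and $\Gamma\|h\|^2+10\Gamma^4\|h\|$. So Assumptions 1 and 2 hold with $p=2$, $q=1$ and the constant $\bar\Gamma=11\Gamma^4$.

*The algorithm.* Let $\epsilon_0=1/(10\bar\Gamma^4)$ and $\rho_j=(5\bar\Gamma^2\epsilon)^{2-2^{-j}}$. In step 2 of Algorithm 1, track

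$$
\tilde z^j=(1-\Gamma\rho_j)\,\bar z^j+\Gamma\rho_j\,z^\circ_{w^j}.
$$

If $\bar z^j\in\mathcal B$ and $\|w^j\|\le4\bar\Gamma\epsilon\le\Gamma^{-2}$, then

$$
\|\tilde z^j-\bar z^j\|\le\Gamma\rho_j(\Gamma^2+1+2\Gamma)\le\bar\Gamma\rho_j\le\rho_j^{1/2}.
$$

These two conditions hold for $j=0$, and Lemma 7, with constant $\bar\Gamma$, passes them from each index to the next. Thus $\|z^j-\tilde z^j\|\le\rho_j$ for all $j$.

By convexity, $\mathcal C$ contains the ball of radius $\rho_j$ around $\tilde z^j$, so $z^j\in\mathcal C$. Lemma 6 with $s=2\bar\Gamma\rho_j\le1$ gives

$$
V_0(z^j)-V^\star_{\mathcal C}\le V(z^j)-V^\star\le3\bar\Gamma^2\rho_j+\bar\Gamma^6\epsilon^2\le76\,\bar\Gamma^6\epsilon^{2-2^{-j}}.\qquad∎
$$

## Appendix C. Helpful Lemmas

The first lemma shows that a chain of $k+1$ random rotations cannot be followed in $k$ rounds.

**Lemma 8.** *Let $O_1,\dots,O_{k+1}$ be independent Haar orthogonal $m\times m$ matrices, with $m\ge\max\{1,3k^2M\}$. Fix a unit vector $v_0$, and let $v_j=O_jv_{j-1}$. In each of $k$ rounds, an algorithm submits up to $M$ vectors to each $O_j$ and then receives all the products. Then its output $a$ satisfies $\mathbb E\|a-v_{k+1}\|^2\ge1/2$.*

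*Proof.* Fix the algorithm's random seed, and put $N=kM$. Let $\mathcal F_r$ be the history after $r$ rounds. Let $P_j^r$ be the orthogonal projector onto the span $U_j^r$ of the vectors submitted to $O_j$ in those rounds. It has rank at most $N$ and, for $r\ge1$, is determined by $\mathcal F_{r-1}$.

Given $\mathcal F_r$, the matrices $O_j$ are independent, $O_jP_j^r$ is known, and $O_j$ is a uniformly random isometry from $(U_j^r)^\perp$ onto $(O_jU_j^r)^\perp$. This standard fact (compare Dereziński et al., 2026, Theorem 3.1) follows one query at a time. Indeed, a uniformly random isometry, conditioned on the image of one vector, is uniform between the orthogonal complements of that vector and its image.

Write

$$
v_j=O_jP_j^rv_{j-1}+O_j(I-P_j^r)v_{j-1}.
$$

Given $\mathcal F_r$ and $v_{j-1}$, the second term is uniform on a centered sphere of radius at most $1$ in $(O_jU_j^r)^\perp$. This has two consequences.

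First, the conditional means $\mu_j^r=\mathbb E[v_j\mid\mathcal F_r]$ satisfy $\mu_j^r=O_jP_j^r\mu_{j-1}^r$.

Second, $\operatorname{Cov}(v_j\mid\mathcal F_r)$ is block diagonal with respect to $O_jU_j^r$ and its complement. The first block has norm at most $\|\operatorname{Cov}(v_{j-1}\mid\mathcal F_r)\|$, and the second has norm at most $1/(m-N)$. By induction on $j$,

$$
\|\operatorname{Cov}(v_j\mid\mathcal F_r)\|\le\frac1{m-N}.
$$

For $1\le r\le k$, apply Jensen's inequality and then condition on $\mathcal F_{r-1}$ to get

$$
\mathbb E\|\mu_{r+1}^r\|^2=\mathbb E\|P_{r+1}^r\mu_r^r\|^2\le\mathbb E\|P_{r+1}^rv_r\|^2\le\mathbb E\|\mu_r^{r-1}\|^2+\frac N{m-N}.
$$

Since $\mu_1^0=0$, we obtain $\mathbb E\|\mu_{k+1}^k\|^2\le kN/(m-N)\le1/2$. The conditional mean minimizes the squared error, so

$$
\mathbb E\|a-v_{k+1}\|^2\ge1-\mathbb E\|\mu_{k+1}^k\|^2\ge1/2 .\qquad∎
$$

The second lemma hides a single direction.

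**Lemma 9.** *Let $v$ be uniform on the unit sphere of $\mathbb R^m$, with $m\ge\max\{1,3N\}$. After observing $N$ adaptively chosen inner products with $v$, any algorithm outputs a vector $a$ with $\mathbb E\|a-v\|^2\ge1/2$.*

*Proof.* Fix the random seed. We may assume that the query vectors are orthonormal. Given the answers so far, the component of $v$ orthogonal to the queries is uniform on a centered sphere of radius at most $1$. Each answer therefore has second moment at most $1/(m-N)$. The final conditional mean of $v$ is its projection onto the queries, whose expected squared norm is at most $N/(m-N)\le1/2$. The claim follows as in Lemma 8. ∎

## Appendix D. Examples that Realize the Upper Bounds

### D.1 General Formulation

All examples have $H=1$, $K_0=0$ and $\|x_{\rm init}\|=1$. We write $u=u_0$ and $x=x_1$, and view the cost on the true system as a function $J(u)$. A policy is simply a choice of $u$. We draw the true system at random and bound the average suboptimality, so that some system in the support attains the bound.

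Split the states and inputs into blocks of size $m$. Suppose that $\hat A_0=0$ and that $\hat B_0$ acts on $k+1$ distinct blocks, labeled $[1],\dots,[k+1]$, with scalar gains $\beta_1,\dots,\beta_{k+1}$. For a number $0<\delta_0\le1$, and $O_j,v_j$ as in Lemma 8, the *chain system* is

$$
x^{[1]}=\beta_1u^{[1]}-\epsilon\delta_0v_1,\qquad x^{[j]}=\beta_ju^{[j]}-\epsilon O_ju^{[j-1]}\quad(2\le j\le k+1). \tag{4}
$$

All other blocks follow the model. The constant term is produced by placing $-\epsilon\delta_0v_1x_{\rm init}^T$ in block row $[1]$ of $A_0$.

The nonzero blocks of the modeling error occupy distinct rows and columns, so the error has norm at most $\epsilon$. A rollout can be simulated with one query to each $O_j$. Lemma 8 therefore shows that, for any fixed $\delta>0$, the output of a $(k,M)$-algorithm satisfies

$$
\mathbb E\|u^{[k+1]}-\delta v_{k+1}\|^2\ge\delta^2/2. \tag{5}
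$$

It remains to choose the gains so that the optimal input has a large component along $v_{k+1}$.

### D.2 Proof of Theorem 3

Put $\delta_{k+1}=\epsilon^{1-2^{-k-1}}/32$. We distinguish two cases.

**Case 1: $\delta_{k+1}\ge\epsilon$.** For each index $j$, write $i=k+1-j$. For $j=k+1,\dots,1$ in turn, let $\beta_j$ be the power of two with

$$
2^{i+3}\delta_j\le\beta_j<2^{i+4}\delta_j,\qquad\text{and set}\qquad\delta_{j-1}=\beta_j\delta_j/\epsilon .
$$

By induction, $\beta_j\ge8\epsilon$ and $\delta_{j-1}\ge8\delta_j$. In particular $\beta_1>\beta_2>\dots>\beta_{k+1}$.

The numbers $Y_j=2^{i+5}\delta_j/\epsilon$ satisfy $Y_{j-1}\le Y_j^2$ and $Y_{k+1}=\epsilon^{-2^{-k-1}}$. Hence $Y_j\le\epsilon^{-2^{-j}}\le1/\epsilon$ for $0\le j\le k+1$. This gives $\delta_0\le1$ and $\beta_j<\epsilon Y_j/2\le1/2$. The $\beta_j$ are thus distinct gains of the model (2), and we use the chain system (4) on the corresponding blocks.

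Let $u_\star$ have blocks $u_\star^{[j]}=\delta_jv_j$ and be zero elsewhere. Since $\beta_j\delta_j=\epsilon\delta_{j-1}$, it produces $x=0$. Define multipliers by

$$
\lambda_{k+2}=0,\qquad\beta_j\lambda_j=2\delta_j+\epsilon\lambda_{j+1}.
$$

If $0\le\lambda_{j+1}\le2^{-i}$, then $0\le\lambda_j\le2^{-i-2}+2^{-i-3}\le2^{-i-1}$. By induction, $\sum_j\lambda_j^2\le1$.

Take any input $u=u_\star+h$ with resulting state $x$. Using $O_j^Tv_j=v_{j-1}$,

$$
\sum_j\lambda_j\langle v_j,x^{[j]}\rangle=\sum_j(\beta_j\lambda_j-\epsilon\lambda_{j+1})\langle v_j,h^{[j]}\rangle=2\langle u_\star,h\rangle .
$$

By Cauchy–Schwarz, $\|x\|\ge-2\langle u_\star,h\rangle$. Consequently

$$
J(u)-J(u_\star)\ge\|u\|^2-\|u_\star\|^2-2\langle u_\star,h\rangle=\|h\|^2 .
$$

By (5), the average suboptimality is at least $\delta_{k+1}^2/2=2^{-11}\epsilon^{2-2^{-k}}$.

**Case 2: $\delta_{k+1}<\epsilon$.** Now $\epsilon^{2-2^{-k}}<2^{10}\epsilon^2$. In the block with gain zero, fix a unit vector $e$ and draw a uniformly random unit vector $v$. Take the true system

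$$
x=\hat B_0u+\tfrac\epsilon2\,(1+\langle v,u\rangle)\,e,
$$

whose modeling error is $\epsilon/\sqrt2$.

Projecting $u$ onto the line through $v$ does not increase the cost. The optimum is therefore $u_\star=-\delta v$, where $\delta$ minimizes $\delta^2+|y|+y^2$ with $y=\frac\epsilon2(1-\delta)$. The derivative of this function is negative for $\delta<\epsilon/4$, so $\delta\ge\epsilon/4$.

Strong convexity gives $J(u)-J(u_\star)\ge\|u-u_\star\|^2$. Each rollout reveals only one inner product with $v$. By Lemma 9 with $N=kM$, the average suboptimality is at least

$$
\delta^2/2\ge\epsilon^2/32\ge2^{-15}\epsilon^{2-2^{-k}}.
$$

**Constrained LQR.** Add a scalar input $s$ that does not enter the dynamics, and let

$$
V_0=\|x_0\|^2+\|u\|^2+\tfrac12s^2+\tfrac12\|x\|^2,\qquad\mathcal C=\{s\ge1+\|x\|\}.
$$

Assumptions 1 and 3 hold with $\Gamma=4$, taking $u=0$, $s=2$ and $x=0$ in $z^\circ$. On $\mathcal C$ we have $V_0\ge V+\frac12$, with equality when $s=1+\|x\|$. Hence $V^\star_{\mathcal C}=V^\star+\frac12$. The suboptimality of any feasible output is thus at least the suboptimality of its component $u$ in problem (2), and the bounds above apply. ∎

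### D.3 Proof of Theorem 4

Use $k+1$ blocks of size $m=\max\{1,3k^2M\}$ and the cost

$$
V=\|x_0\|^2+\sum_{j=1}^{k+1}\Big(\|u^{[j]}\|^p+\|x^{[j]}\|^q+\|x^{[j]}\|^2\Big).
$$

We need two inequalities for powers of the Euclidean norm, in which $g$ is any subgradient of the relevant power at $a$:

$$
\|a+h\|^p-\|a\|^p-\langle g,h\rangle\ge2^{2-p}\|h\|^p,\qquad\|a+h\|^q-\|a\|^q-\langle g,h\rangle\le13\|h\|^q .
$$

The first is Lemma 4 of Nesterov (2008). For the second, if $\|a\|\le2\|h\|$, then $\|a+h\|^q\le9\|h\|^q$ and $\|g\|\|h\|\le4\|h\|^q$. Otherwise, the Hessian has norm at most $2\|h\|^{q-2}$ along the segment from $a$ to $a+h$, and Taylor's theorem applies.

Both models below have $\|\hat z\|\le2$ and $\|\Phi\|\le2$. The two inequalities, together with the smoothness of $\|\cdot\|^p$ on bounded sets, give Assumptions 1 and 2 with $\Gamma$ depending only on $p$ and $k$. The first inequality also shows that a minimizer $u_\star$ of $J$ satisfies

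$$
J(u)-J(u_\star)\ge2^{2-p}\sum_j\|u^{[j]}-u_\star^{[j]}\|^p. \tag{6}
$$

**Case 1: $\sigma_k\le p'$.** Let $F(t)=2q(t/2)^q+t^2$ and $\delta_0=1$. Define positive numbers successively by

$$
p\delta_j^p+F(\epsilon\delta_j)=\tfrac12F(\epsilon\delta_{j-1})\quad(1\le j\le k),\qquad p\delta_{k+1}^p=\tfrac12F(\epsilon\delta_k). \tag{7}
$$

Each equation has a unique solution, because its left side increases from $0$ to $\infty$. Use the chain system (4) with $\beta_j=\epsilon\delta_{j-1}/(2\delta_j)$.

The input with blocks $u_\star^{[j]}=\delta_jv_j$ produces $x^{[j]}=-\frac12\epsilon\delta_{j-1}v_j$. At this point the gradient of the state cost in block $j$ is $-\lambda_jv_j$, where

$$
\lambda_j=\frac{F(\epsilon\delta_{j-1})}{\epsilon\delta_{j-1}} .
$$

With $\lambda_{k+2}=0$, the gradient of $J$ in block $j$ is

$$
\big(p\delta_j^{p-1}-\beta_j\lambda_j+\epsilon\lambda_{j+1}\big)v_j .
$$

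Multiplying the coefficient by $\delta_j$ and using (7) shows that it vanishes. So $u_\star$ is optimal.

Put $\sigma_{-1}=0$, so that $\sigma_j=q+\theta\sigma_{j-1}$ for $j\ge0$. We claim that $\delta_j^p=\Theta(\epsilon^{\sigma_{j-1}})$ as $\epsilon\to0$, with constants depending only on $p,q,k$. This holds for $j=0$.

Suppose that it holds for $j-1$. Since $F(t)=\Theta(t^q)$ on $(0,1]$, the right side of (7) is $\Theta(\epsilon^{\sigma_{j-1}})$. Hence $\delta_j^p=O(\epsilon^{\sigma_{j-1}})$, and so $F(\epsilon\delta_j)=O(\epsilon^{\sigma_j})=o(\epsilon^{\sigma_{j-1}})$. Substituting this into (7) proves the claim for $j$.

By (5), (6) and Jensen's inequality, the average suboptimality is at least

$$
2^{2-3p/2}\,\delta_{k+1}^p\ge c\,\epsilon^{\sigma_k}=c\,\epsilon^{\alpha_k}.
$$

**Case 2: $\sigma_k>p'$.** In the first block, fix a unit vector $e$ and draw a uniformly random unit vector $v$. Take the model $\hat A_0=e\,x_{\rm init}^T$, $\hat B_0=0$, and the true system

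$$
x=(1+\epsilon\langle v,u\rangle)\,e .
$$

The optimum is $u_\star=-\delta v$, where $\delta$ minimizes $|\delta|^p+|1-\epsilon\delta|^q+(1-\epsilon\delta)^2$. For $\epsilon\le1/2$ and $0\le\delta\le1$, the derivative of this function is at most $p\delta^{p-1}-\epsilon$. Therefore $\delta\ge(\epsilon/p)^{1/(p-1)}$.

By Lemma 9 with $N=kM$, (6) and Jensen's inequality, the average suboptimality is at least

$$
2^{2-3p/2}\,(\epsilon/p)^{p'}\ge c\,\epsilon^{\alpha_k}.\qquad∎
$$
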